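# The Sample Complexity of Robust Regression on Rotation Groups and Grassmannians Grows with the Rank

Claude

*Autonomous unpublished manuscript*

## Abstract

Hein's kernel estimator for manifold-valued regression converges at a rate whose exponent does not depend on the output manifold. We ask whether the output manifold can be removed from the bound altogether. We consider inputs of dimension $m$, conditional distributions that are Lipschitz in total variation, output spaces scaled to diameter at most one, and convex losses of the geodesic distance that are positive at distance $1/2$. For Euclidean balls and spheres the answer is yes. For $SO(r)$, $U(r)$ and the real and complex Grassmannians of rank $r$ it is no. For large $r$ and every sample size $l\ge r^2$, the minimax excess risk lies between $(r^{1-o(1)}/l)^{1/(m+2)}$ and $C(r^2/l)^{1/(m+2)}$, whatever the ambient dimension of the Grassmannian. A family of these manifolds admits uniformly consistent regression if and only if $r$ is bounded. The lower bound holds for all estimators and is obtained by embedding locally decodable codes into the geodesic distance.

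## 1 Introduction

Hein [1] studied kernel smoothing with output in a metric space, for a family of losses containing the squared, $L_1$, Huber and $\varepsilon$-insensitive losses. For compact manifolds and Lipschitz densities he bounded the pointwise excess risk by $O((\log l/l)^{1/(m+2)})$, where $m$ is the input dimension. Since his bandwidth condition is the Euclidean one, he remarked that manifold-valued output is no harder than multivariate output. However, his proof covers the output manifold by small balls, so its dimension enters the constant. For Euclidean output this dependence can be avoided. The question is whether it can also be avoided on the standard curved output spaces.

Later work on Fréchet regression [2, 3] also uses entropy conditions on the output space. Entropy-free bounds are now known under geometric restrictions, such as nonpositive curvature, extendible geodesics, support in a small ball, or variance and quadruple inequalities [4, 5, 6, 7]. They do not cover arbitrary distributions on a closed manifold, which is the setting of [1]. The minimax lower bounds of [7] use a line inside the output space and so do not see its dimension. The lower bound of [8] shows that Fréchet means are hard to locate near a distribution with several means. We know of no earlier lower bound on the excess risk that grows with the rank of a rotation group or Grassmannian of fixed diameter.

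In this paper we show that on these spaces the rank governs the difficulty of the problem. Under the assumptions of Section 2, the dimension in Hein's bound can be replaced by $r^2$, and no estimator can replace it by less than $r^{1-o(1)}$. The exact power of $r$ remains open.

The lower bound uses locally decodable codes. Their connection with the failure of uniform laws of large numbers is due to Briët, Dvir and Gopi [10], following work of Briët, Naor and Regev on tensor products [9]. Here the codes have to be realized by one prescribed function, the geodesic distance, and they have to defeat every estimator at every sample size. The key observation is that the distance from a diagonal sign matrix to a signed permutation matrix reads off the parities of the signs along the cycles.

## 2 Minimax risk, loss functions and output spaces

Let $M$ be a compact connected Riemannian manifold of dimension $m\ge1$, with its volume measure normalized to total mass one. By [1, Proposition 1], after adjusting constants, there are $S_1,S_2>0$ with

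$$S_1h^m\le \operatorname{vol}B(x,h)\le S_2h^m\qquad(x\in M,\ 0<h\le1).\tag{1}$$

We observe an i.i.d. sample $(X_i,Y_i)_{i=1}^l$ from a measure $P$ on $M\times N$. The pointwise and global risks are

$$R'_\Gamma(x,q)=\mathbb E[\Gamma(d_N(q,Y))\mid X=x],\qquad R_\Gamma(\phi)=\mathbb E\,R'_\Gamma(X,\phi(X)).$$

**Assumptions (A):**

1. The loss $\Gamma:[0,1]\to\mathbb R_+$ is convex and $1$-Lipschitz, $\Gamma(0)=0$, and $\kappa:=2\Gamma(1/2)>0$.
2. $P$ has a density $p(x,y)$, which is Lipschitz in $x$ for each $y$.
3. The marginal density satisfies $p(x)\ge p_{\min}$ for a fixed $p_{\min}\in(0,1]$.
4. $\int_N|p(y|x)-p(y|x')|\,dV(y)\le d_M(x,x')$ for all $x,x'\in M$.

Up to a constant factor, (A.1) covers all power losses with exponent at least one, all Huber losses, and the $\varepsilon$-insensitive loss for $\varepsilon<1/2$. Conditions (A.2) and (A.3) are those of [1], and as there, the size of the density is not restricted. Condition (A.4) fixes the scale of smoothness in the same way for every $N$.

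**Definition 1** *The minimax excess risk is*

$$\mathcal E_l(N)=\inf_{\hat\phi}\sup_P\ \mathbb E\big[R_\Gamma(\hat\phi)-\inf_\phi R_\Gamma(\phi)\big],$$

*where $\hat\phi$ ranges over all estimators and $P$ over all measures satisfying (A).*

All our bounds also hold for the pointwise version, defined with $R'_\Gamma(x,\hat\phi(x))-\min_qR'_\Gamma(x,q)$ at any fixed $x\in M$. Positive constants $c,C,r_0$ depend only on $M$, $p_{\min}$ and $\kappa$.

For unitary matrices $A,B$ of size $n$, let $e^{i\theta_j}$ with $\theta_j\in(-\pi,\pi]$ be the eigenvalues of $B^*A$, and put

$$\rho(A,B)^2=\frac1{\pi^2n}\sum_{j=1}^n\theta_j^2 .$$

This is the usual geodesic distance on $U(n)$ and on $SO(n)$, rescaled.

**Definition 2** *A matrix manifold of size $r$ is one of the following:*

- *$U(r)$ or $SO(r)$, with $d_N=\rho$;*
- *the Grassmannian $\mathrm{Gr}_r(\mathbb F^n)$, where $\mathbb F\in\{\mathbb R,\mathbb C\}$ and $n\ge2r$, with $d_N^2=\frac4{\pi^2r}\sum_{j=1}^r\vartheta_j^2$ in terms of the principal angles $\vartheta_j$.*

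The rank of these spaces is $r$, except that $SO(r)$ has rank $\lfloor r/2\rfloor$. Their diameter is $1$, except that it is $\sqrt{1-1/r}$ for $SO(r)$ with odd $r$.

We identify a subspace in $\mathrm{Gr}_r(\mathbb F^{2r})$ with the reflection in it. This Grassmannian then consists of the self-adjoint unitary matrices over $\mathbb F$ with trace zero. The product of two such reflections has eigenvalues $e^{\pm2i\vartheta_j}$, so again $d_N=\rho$. With $e_{12},e_{21}$ denoting $2\times2$ matrix units, the map

$$W\mapsto\widehat W=W\otimes e_{12}+W^*\otimes e_{21}\tag{2}$$

embeds $U(r)$ into $\mathrm{Gr}_r(\mathbb C^{2r})$. It preserves distances, since $\widehat V\widehat W$ is the direct sum of $VW^*$ and $V^*W$.

## 3 An upper bound for the kernel estimator

With the box kernel, the estimator of [1] is

$$\phi_l(x)\in\underset{q\in N}{\arg\min}\sum_{i:\,d_M(x,X_i)\le h}\Gamma(d_N(q,Y_i)),$$

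where any measurable choice of minimizer is allowed. Longer proofs are collected in Section 7.

**Theorem 1** *Let (A) hold, let $N$ be a matrix manifold of size $r$, and take $h=\min\{1,r^2/l\}^{1/(m+2)}$. Then for every $x\in M$,*

$$\mathbb E\,R'_\Gamma(x,\phi_l(x))-\min_{q\in N}R'_\Gamma(x,q)\le C\min\{1,r^2/l\}^{\frac1{m+2}}.$$

*The same holds with $r=1$ if $N$ is a Euclidean ball or a round sphere of diameter one, in any dimension.*

Integrating over $x$ gives the same bound for $\mathcal E_l(N)$. In expectation, the logarithm in the rate of [1] is therefore not needed.

**Vectors, directions and planar shapes:** For balls, spheres and real or complex projective spaces the bound is dimension-free. This includes Kendall's spaces of planar shapes with any number of landmarks.

**Subspaces:** The dimension $r(n-r)$ of the Grassmannian is replaced by $r^2$.

**Rotations:** Here $r^2$ is the order of the dimension. We show next that a polynomial dependence on $r$ must remain.

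## 4 Codes with disjoint parity checks

We regard $\{\pm1\}^n$ as a multiplicative group and write $u_S=\prod_{j\in S}u_j$.

**Definition 3** *Let $k\ge2$ and $\beta>0$. A $(k,\beta)$-code of dimension $K$ and length $n_0$ is a homomorphism $\mathcal C:\{\pm1\}^K\to\{\pm1\}^{n_0}$ with the following property. For each $i\le K$ there is a family $\mathcal M_i$ of at least $\beta n_0$ pairwise disjoint $k$-element sets such that*

$$\mathcal C(\sigma)_S=\sigma_i\qquad\text{for all }\sigma\text{ and all }S\in\mathcal M_i.$$

This is the usual normal form of a linear locally decodable code [11, 12]. A linear map $\mathbb F_2^K\to\mathbb F_2^n$ is *locally decodable with $k$ queries and tolerance $\delta$* if each message bit can be recovered with probability greater than $1/2$ by reading at most $k$ symbols of any word within Hamming distance $\delta n$ of the codeword. Both parts of the next lemma are standard, the first being a Reed–Muller code.

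**Lemma 1**

1. *If $k\ge2$ is a power of two and $d\ge2$, there is a $(k,1/k)$-code of length $k^d$ and dimension $\binom{k+d-2}{d-1}$.*
2. *A binary linear code of length $n$, locally decodable with $k\ge2$ queries and tolerance $\delta$, yields a $(k,\delta/k^2)$-code of the same dimension and length $kn$.*

We also quote two constructions. They are used only for Theorem 3(c) and the remark following it.

**Proposition 1** *For an absolute $\delta>0$ and all large $K$, there are binary linear codes of dimension $K$, locally decodable with three queries and tolerance $\delta$, of length*

- *$\exp\exp O(\sqrt{\log K\log\log K})$ (Efremenko [13]);*
- *$\exp\exp O((\log\log K)^3)$ (Ball, Podolskii and Prior [14, Theorem 3]).*

## 5 Lower bounds for manifold-valued output

The main theorem turns every code into a lower bound.

**Theorem 2** *Let (A) hold and let $N$ be a matrix manifold of size $r$. Suppose that there is a $(k,\beta)$-code of dimension $K$ and length at most $r/5$, and that $r\ge C(k/\beta)^4$. Then for all $l\ge1$,*

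$$\mathcal E_l(N)\ge c\,(\beta/k)^3\min\{1,K/l\}^{\frac1{m+2}}.$$

Different codes suit different accuracies.

**Theorem 3** *Let (A) hold and let $N$ be a matrix manifold of size $r\ge r_0$. The following bounds hold for all $l\ge1$.*

*(a)* $\ \mathcal E_l(N)\ge c\,e^{-7\sqrt{\log r\log\log r}}\,\min\{1,r/l\}^{\frac1{m+2}}$.

*(b) For $0<\alpha<1$ and $r$ sufficiently large in terms of $\alpha$,*

$$\mathcal E_l(N)\ge c\,(\log r)^{-12/\alpha}\min\{1,r^{1-\alpha}/l\}^{\frac1{m+2}}.$$

*(c)* $\ \mathcal E_l(N)\ge c\min\{1,K_r/l\}^{\frac1{m+2}}$, *where* $K_r=\exp\exp\big(c(\log\log r)^{1/3}\big)$.

**Proof:** For (a) and (b), apply Lemma 1(1) with $d=\lfloor\log_k(r/5)\rfloor$. Then $(\beta/k)^3=k^{-6}$ and

$$K\ge(k/d)^{d-1}\ge\frac r{5k^2d^d}.$$

For (a), let $\Lambda=\sqrt{\log r\log\log r}$ and choose a power of two $k\in[e^\Lambda,2e^\Lambda)$. Then $d\log d\le\Lambda$, so $K\ge re^{-3\Lambda}/20$. Now use Theorem 2 and $m+2\ge3$.

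For (b), choose $k$ between $(\log r)^{2/\alpha}$ and twice this number. Then $d^d\le r^{\alpha/2}$, so $K\ge r^{1-\alpha}$ for large $r$. In both cases $d\ge2$ and $r\ge Ck^8$ once $r$ is large.

Part (c) follows from Theorem 2, Lemma 1(2) and the second code of Proposition 1. $\square$

Part (c) relies on the recent preprint [14]. Efremenko's code gives it with $K_r=\exp\big(c(\log\log r)^2/\log\log\log r\big)$, which already exceeds every power of $\log r$.

Theorems 1 and 3(a) give, for large $r$ and all $l\ge r^2$,

$$\Big(\frac{r^{1-o(1)}}{l}\Big)^{\frac1{m+2}}\le\mathcal E_l(N)\le C\Big(\frac{r^2}l\Big)^{\frac1{m+2}},$$

where $o(1)$ refers to $r\to\infty$ and is uniform in $l$. Thus Hein's exponent is minimax optimal on these spaces for every loss in (A.1), and the best constant grows polynomially in $r$. We also obtain an exact criterion for uniform consistency.

**Corollary 1** *Under (A), a family $\mathcal N$ of matrix manifolds satisfies $\sup_{N\in\mathcal N}\mathcal E_l(N)\to0$ as $l\to\infty$ if and only if the sizes of its members are bounded.*

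**Proof:** Sufficiency is Theorem 1. For necessity, Lemma 1(1) with $k=2$ and Theorem 2 give $\mathcal E_l(N)\ge c$ whenever $r\ge r_0$ and $l\le\lfloor\log_2(r/5)\rfloor$. $\square$

At a fixed accuracy we do not prove that polynomially many samples are needed. But suppose that $r^{o(1)}$ samples sufficed on $SO(r)$ for every fixed accuracy. By Theorem 2, there would then be no binary linear locally decodable codes of polynomial length with constant tolerance and a constant number of queries. To our knowledge the existence of such codes is open, see [14, Section 1.4].

## 6 Construction of the hard distributions

We work in a submanifold $N_0\subseteq N$ whose elements are matrices with $s\times s$ blocks, each of size one or two. Put

$$H=\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad J=\begin{pmatrix}0&-1\\1&0\end{pmatrix},\qquad Z=\begin{pmatrix}1&0\\0&-1\end{pmatrix}.$$

The table specifies $N_0$, a block $E$, a set of blocks $\mathcal B$, and a map $\iota$ on real orthogonal matrices.

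| $N$ | $N_0$ | $s$ | $E$ | $\mathcal B$ | $\iota(W)$ |
|---|---|---|---|---|---|
| $U(r)$ | $U(r)$ | $r$ | $1$ | $\pm i$ | $W$ |
| $SO(r)$ | $SO(2s)$ | $\lfloor r/2\rfloor$ | $I_2$ | $\pm J$ | $W\otimes I_2$ |
| $\mathrm{Gr}_r(\mathbb R^n)$ | $\mathrm{Gr}_r(\mathbb R^{2r})$ | $r$ | $H$ | $\pm Z$ | $\widehat W$ |
| $\mathrm{Gr}_r(\mathbb C^n)$ | $\mathrm{Gr}_r(\mathbb C^{2r})$ | $r$ | $H$ | $\pm Z,\pm iJ$ | $\widehat W$ |

In each row $\iota$ preserves $\rho$, and $(B^*E)^2=-I$ for all $B\in\mathcal B$.

For $u\in\{\pm1\}^s$ let $q_u=\iota(\operatorname{diag}u)=\bigoplus_ju_jE$. Let $T_v$ be left multiplication by $q_v$ in the first two rows, and conjugation by $\bigoplus_j\operatorname{diag}(v_j,1)$ in the last two. These matrices are extended by the identity on any remaining coordinates. Then $v\mapsto T_v$ is an isometric action of $\{\pm1\}^s$ on $N$, it preserves $N_0$, and $T_vq_u=q_{uv}$.

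For a probability measure $\mu$ on $N_0$ write

$$F_\mu(q)=\int\Gamma(d_N(q,y))\,d\mu(y)\quad(q\in N),\qquad F^0_\mu(q)=\int\Gamma(\rho(q,y))\,d\mu(y)\quad(q\in N_0).$$

Here $\rho$ is normalized by the matrix size of $N_0$. On $N_0$ we have $d_N=\rho$, except for $SO(r)$ with odd $r$, where $d_N=\sqrt{1-1/r}\,\rho$.

**Lemma 2** *Let $r\ge3$. For every $\mu$ on $N_0$ there are a minimizer $q^*\in N$ of $F_\mu$ and a point $q\in N_0$ such that $|d_N(q^*,y)-\rho(q,y)|\le2/\sqrt r$ for all $y\in N_0$.*

The first ingredient forces good predictions to lie near the points $q_u$. Let $\omega$ be the law of $\bigoplus_jB_j$, where the $B_j$ are independent and uniform in $\mathcal B$. It is invariant under all $T_v$ and under $y\mapsto-y$. The geometry behind it, that midpoints of antipodal matrices correspond to complex structures, is familiar from the proof of Bott periodicity [15].

**Lemma 3** *We have $F^0_\omega(q_u)=\Gamma(1/2)$ for all $u$. For every $q\in N_0$ there is $u$ with*

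$$F^0_\omega(q)\ge\Gamma(1/2)+\frac\kappa{20}\rho(q,q_u)^2-\frac1s.$$

The second ingredient expresses parities through distances.

**Lemma 4** *Let $\mathcal M$ be a family of $t\ge1$ disjoint $k$-element subsets of $\{1,\dots,s\}$, with $k\ge2$. There is $y_{\mathcal M}\in N_0$ such that for all $u$,*

$$\rho(q_u,y_{\mathcal M})^2=a-\frac1{2ks}\sum_{S\in\mathcal M}u_S\ \ge\ \frac14,$$

*where $a$ depends only on $k$, $t$ and $s$.*

Now let $\mathcal C$ be a code of dimension $K$ and length $s$ whose families $\mathcal M_i$ all have the same even cardinality $t$. Write $T^\sigma=T_{\mathcal C(\sigma)}$. We define two kinds of measures.

- **Signal.** The measure $\nu_i^\pm$ is the law of $T^\sigma y_{\mathcal M_i}$, where $\sigma$ is uniform subject to $\sigma_i=\pm1$. We put $\nu=\frac1{2K}\sum_i(\nu_i^++\nu_i^-)$.
- **Consistency test.** Choose $i$ uniformly, split $\mathcal M_i$ uniformly at random into pairs $\{S,S'\}$, and let $\mathcal M'$ be the family of the unions $S\cup S'$. The measure $\zeta$ is the law of $T^\sigma y_{\mathcal M'}$ for an independent uniform $\sigma$.

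Finally set

$$b=\frac t{2ks},\qquad\lambda=\frac{\kappa^2b}{3000},\qquad\lambda'=\frac{\kappa\lambda}{16},\qquad\gamma=\frac{\kappa b}5,$$

$$\mu=(1-\lambda-\lambda')\,\omega+\lambda\zeta+\lambda'\nu,\qquad D_i=\tfrac12\big(F_{\nu_i^-}-F_{\nu_i^+}\big).$$

Note that $\kappa\le1$ and $|D_i|\le1/2$. Each $T^\sigma$ preserves $\mu$ and maps $\nu_i^\pm$ to $\nu_i^{\pm\sigma_i}$. Hence

$$F_\mu(T^\sigma q)=F_\mu(q),\qquad D_i(T^\sigma q)=\sigma_iD_i(q)\qquad(q\in N).\tag{3}$$

**Proposition 2** *If $r\ge9\lambda^{-4}$, then $F_\mu$ has a minimizer $q^*$ with $\frac1K\sum_i|D_i(q^*)|\ge\gamma$.*

By (3), all points $T^\sigma q^*$ are exact minimizers. Arbitrarily small imbalances between the $\nu_i^+$ and $\nu_i^-$ decide which of them is best, so an estimator has to detect $K$ separate signs. Because the ties are exact, the argument works at every sample size.

## 7 Proofs

By convexity, $\Gamma$ is nondecreasing and has slope at least $\kappa$ on $[1/2,1]$. Thus $\Psi(v)=\Gamma(\sqrt v)$ satisfies

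$$\frac\kappa2(v-v')\le\Psi(v)-\Psi(v')\le v-v'\qquad(1/4\le v'\le v\le1).\tag{4}$$

**Proof of Theorem 1** For $y_1,\dots,y_L\in N$ and independent standard Gaussians $\xi_i$, we claim that

$$\mathbb E\sup_q\sum_{i=1}^L\xi_i\,\Gamma(d_N(q,y_i))\le Cr\sqrt L.\tag{5}$$

As in [16], we use the Sudakov–Fernique inequality: of two centered Gaussian processes, one whose increments all have smaller variance has smaller expected supremum. Since $\Gamma$ is $1$-Lipschitz, it suffices to treat $\Gamma(v)=v$.

Suppose first that a metric $\delta\le1$ has the form $\delta(q,y)=\|\Phi(q)-\Phi(y)\|^2$ for a map $\Phi$ into a real Hilbert space. After a translation $\|\Phi\|\le1$, and expanding the square gives

$$\mathbb E\sup_q\sum_i\xi_i\delta(q,y_i)\le\mathbb E\Big|\sum_i\xi_i\Big|+2\,\mathbb E\Big\|\sum_i\xi_i\Phi(y_i)\Big\|\le3\sqrt L.$$

Euclidean distances have this form [17]. So does the spherical distance, with $\Phi(q)$ the indicator of the hemisphere centered at $q$. This proves (5) for balls and spheres.

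By (2), only Grassmannians remain. Choose an orthonormal basis matrix $U_q$ for each subspace $q$. The chordal distance

$$\delta(q,y)=\Big(\frac1r\sum_j\sin^2\vartheta_j\Big)^{1/2}=\frac{\|U_qU_q^*-U_yU_y^*\|_F}{\sqrt{2r}}$$

is Euclidean. Define $f$ on $[0,1]$ by $f(\cos\vartheta)=(\vartheta^2-\sin^2\vartheta)^{1/2}$. Its derivative is $(\cos\vartheta-\vartheta/\sin\vartheta)/f(\cos\vartheta)$, which tends to $-2/\sqrt3$ as $\vartheta\to0$. So $f$ is Lipschitz with an absolute constant $C_0$.

Now $\frac\pi2d_N$ is the Euclidean norm of the vector with entries $\delta$ and $r^{-1/2}f(\cos\vartheta_j)$, and the $\cos\vartheta_j$ are the singular values of $U_q^*U_y$. The vector of ordered singular values is $1$-Lipschitz in the Frobenius norm [18]. Therefore

$$|d_N(q,y)-d_N(q',y)|^2\le|\delta(q,y)-\delta(q',y)|^2+\frac{C_0^2}r\|(U_q-U_{q'})^*U_y\|_F^2.$$

Let $G_i$ be independent $r\times r$ matrices with independent standard Gaussian real coordinates. By Sudakov–Fernique, the left side of (5) is at most

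$$3\sqrt L+\frac{C_0}{\sqrt r}\,\mathbb E\sup_q\operatorname{Re}\operatorname{tr}\Big(U_q^*\sum_iU_{y_i}G_i\Big)\le3\sqrt L+C_0\,\mathbb E\Big\|\sum_iU_{y_i}G_i\Big\|_F\le3\sqrt L+C_0r\sqrt{2L}.$$

This proves (5).

For $l\le r^2$ the theorem is trivial, since $0\le\Gamma\le1$. Otherwise condition on the inputs, and suppose that $L\ge1$ of them lie within distance $h$ of $x$. Let $\hat F(q)$ be the average loss over these observations and $\bar F(q)$ its conditional expectation. By (A.4), $|\bar F-R'_\Gamma(x,\cdot)|\le h$. If $\bar q$ minimizes $\bar F$, then

$$\bar F(\phi_l(x))-\bar F(\bar q)\le\sup_q(\bar F-\hat F)(q)+(\hat F-\bar F)(\bar q).$$

The last term has mean zero. By Gaussian symmetrization and (5), the conditional expected excess risk is at most $2h+Cr/\sqrt{L+1}$. This bound also holds for $L=0$.

Since $L$ is binomial, (1) and (A.3) give $\mathbb E(L+1)^{-1}\le(p_{\min}S_1lh^m)^{-1}$. The expected excess risk is thus at most $2h+Cr/\sqrt{lh^m}=(2+C)h$. $\square$

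**Proof of Lemma 1** (1) The homogeneous polynomials of degree $k-1$ on $\mathbb F_k^d$ form a space of dimension $K=\binom{k+d-2}{d-1}$. Distinct ones define distinct functions, because all individual degrees are below $k$. Hence there are nonzero points $v_1,\dots,v_K$ and such polynomials $f_i$ with $f_i(v_j)=\delta_{ij}$.

Fix an $\mathbb F_2$-linear map $\psi:\mathbb F_k\to\mathbb F_2$ with $\psi(1)=1$. Put $f_\sigma=\sum_{i:\sigma_i=-1}f_i$ and $\mathcal C(\sigma)_x=(-1)^{\psi(f_\sigma(x))}$. The sum $\sum_{z\in\mathbb F_k}z^j$ is $0$ for $0\le j<k-1$ and $1$ for $j=k-1$. Consequently

$$\sum_{z\in\mathbb F_k}f_\sigma(x+zv_i)=f_\sigma(v_i),$$

and the $k^{d-1}$ lines with direction $v_i$ form the required family $\mathcal M_i$.

(2) Take a maximal family of disjoint sets of at most $k$ coordinates whose sum is identically the $i$-th message bit. Suppose its union has at most $\delta n$ elements, and overwrite these coordinates by zero.

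Fix the decoder's random choices. Each possible sequence of answers then restricts the message to an affine subspace, defined by at most $k$ of the remaining coordinates. By maximality these coordinates do not span the $i$-th bit, so that bit is balanced on the subspace. For a uniform message the decoder therefore succeeds with probability $1/2$, a contradiction.

So the family has at least $\delta n/k$ members. Append $(k-1)n$ zero coordinates and use them to enlarge the sets, disjointly, to size exactly $k$. $\square$

**Proof of Lemma 2** If $N=N_0$ there is nothing to prove.

For $SO(r)$ with odd $r$, multiply a minimizer $q^*$ on the left by a planar rotation taking $q^*e_r$ to $e_r$. This gives $q\in N_0$ with $d_N(q,q^*)\le\sqrt{2/r}$. On $N_0$ we have $|d_N-\rho|\le1/r$, and $\sqrt{2/r}+1/r\le2/\sqrt r$.

For a Grassmannian, let $q'$ be a minimizer, and let $q\in N_0$ contain the orthogonal projection of $q'$ to $\mathbb F^{2r}$. For $y\in N_0$ and $v\in y$ we have $\operatorname{dist}(v,q)\le\operatorname{dist}(v,q')$. The eigenvalues of the quadratic form $\operatorname{dist}(\cdot,q)^2$ on $y$ are the squared sines of the principal angles. Hence $d_N(q,y)\le d_N(q',y)$, and we may take $q^*=q$. $\square$

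**Proof of Lemma 3** The first claim holds because $\pm B^*E$ has eigenvalues in $\{\pm i\}$.

Let $\tau$ denote the normalized trace. For $q,y\in N_0$, let $\theta\in[0,\pi]$ be the absolute value of a uniformly chosen eigenangle of $y^*q$, and put $z=\theta/\pi$. Then $\rho(q,y)=\|z\|_2$ and $\rho(q,-y)=\|1-z\|_2$.

Every random variable $z$ in $[0,1]$ satisfies $\|z\|_2\ge\mathbb Ez+\frac12\operatorname{Var}z$. Applying this to $z$ and $1-z$ gives

$$\rho(q,y)+\rho(q,-y)\ge1+\operatorname{Var}z\ge1+\frac{V(y)}{\pi^2},$$

where

$$V(y)=\operatorname{Var}(\cos\theta)=\tfrac12+\tfrac12\operatorname{Re}\tau((y^*q)^2)-(\operatorname{Re}\tau(y^*q))^2.$$

By convexity of $\Gamma$ and symmetry of $\omega$,

$$F^0_\omega(q)\ge\Gamma(1/2)+\frac\kappa{2\pi^2}\int V\,d\omega.\tag{6}$$

Let $A$ be a diagonal block of $q$, let $\alpha=\operatorname{Re}\tau(EA)\in[-1,1]$, and let $B$ be uniform in $\mathcal B$. We check in each case that $\mathbb E\operatorname{Re}\tau((B^*A)^2)\ge-\alpha^2$.

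- For $U(r)$ the left side is $-\alpha^2+(\operatorname{Im}A)^2$.
- For $SO(2s)$ write $A=\alpha I+x_1J+x_2H+x_3Z$. The left side is $-\alpha^2+x_1^2+x_2^2+x_3^2$.
- For Grassmannians write $A=\alpha H+x_1I+x_2Z+x_3iJ$ with real coefficients. The trace is $-\alpha^2+x_1^2+x_2^2-x_3^2$ for $B=\pm Z$, and $-\alpha^2+x_1^2-x_2^2+x_3^2$ for $B=\pm iJ$. In the real case $x_3=0$, and in the complex case we average the two values.

Let $\alpha_j$ be the value of $\alpha$ for the $j$-th diagonal block. For $y=\bigoplus_jB_j$ we have

$$\tau((y^*q)^2)=\frac1s\sum_{j,j'}\tau(B_j^*q_{jj'}B_{j'}^*q_{j'j}),$$

and the terms with $j\ne j'$ have mean zero. Also, $\operatorname{Re}\tau(y^*q)$ is an average of $s$ independent centered variables bounded by one. Thus

$$\int V\,d\omega\ge\frac1{2s}\sum_j(1-\alpha_j^2)-\frac1s.$$

Choose signs $u_j$ with $u_j\alpha_j=|\alpha_j|$. Since $\theta^2/\pi^2\le(1-\cos\theta)/2$ on $[0,\pi]$,

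$$\rho(q,q_u)^2\le\frac1{2s}\sum_j(1-|\alpha_j|)\le\frac1{2s}\sum_j(1-\alpha_j^2).$$

Inserting these two estimates into (6) and using $2\pi^2<20$ proves the lemma. $\square$

**Proof of Lemma 4** Let $W$ be a signed permutation matrix on $\bigcup\mathcal M$ that has each $S\in\mathcal M$ as a cycle, with sign product $(-1)^{k+1}$ along it. Let $y_{\mathcal M}$ be the direct sum of $\iota(W)$ and a fixed element of $\mathcal B$ in each remaining diagonal block. Then $y_{\mathcal M}\in N_0$.

On $S$, the eigenvalues of $W^T\operatorname{diag}(u)$ are the roots of $z^k=(-1)^{k+1}u_S$. Divide $[-1,1]$ into $k$ equal intervals. The numbers $\theta/\pi$ are their right endpoints if $u_S=-1$, and their midpoints if $u_S=1$. The sums of their squares are $\frac k3+\frac2{3k}$ and $\frac k3-\frac1{3k}$, respectively, and both are at least $k/4$. On the remaining blocks all angles are $\pm\pi/2$. Hence

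$$\rho(q_u,y_{\mathcal M})^2=\frac1s\Big[\sum_{S\in\mathcal M}\Big(\frac k3+\frac1{6k}-\frac{u_S}{2k}\Big)+\frac{s-kt}4\Big]\ge\frac14.\qquad\square$$

**Proof of Proposition 2** Take $q^*$ and $q$ from Lemma 2, and then $u$ from Lemma 3. Put

$$\Delta=\rho(q,q_u),\qquad\chi_i=\frac1t\sum_{S\in\mathcal M_i}u_S,\qquad w=\frac1K\sum_i|\chi_i|\le1.$$

We show that $\Delta$ is small and $w$ is large by comparing $q$ with $q_{\mathbf 1}$, where $\mathbf 1=(1,\dots,1)$.

Since $\rho(q_u,T^\sigma y)=\rho(q_{u\mathcal C(\sigma)},y)$, Lemma 4 gives

$$F^0_{\nu_i^\pm}(q_u)=\Psi(a\mp b\chi_i).\tag{7}$$

The same formula holds at $q_{\mathbf 1}$ with $\chi_i$ replaced by $1$. By (4),

$$F^0_\nu(q_u)-F^0_\nu(q_{\mathbf 1})\ge-b(1-w).$$

For $\zeta$ the map $T^\sigma$ does not affect these distances, because $\mathcal C(\sigma)_{S\cup S'}=1$. A uniformly chosen pair of distinct members of $\mathcal M_i$ satisfies

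$$\mathbb E\,u_Su_{S'}=\frac{t\chi_i^2-1}{t-1}\le|\chi_i|.$$

The family $\mathcal M'$ has $t/2$ sets of size $2k$, so in Lemma 4 its average parity has coefficient $b/4$. Each resulting distance is smallest at $u=\mathbf 1$. By (4),

$$F^0_\zeta(q_u)-F^0_\zeta(q_{\mathbf 1})\ge\frac{\kappa b}8(1-w).$$

Both $F^0_\nu$ and $F^0_\zeta$ are $1$-Lipschitz. Moreover $\lambda\kappa/8=2\lambda'$ and $\lambda+\lambda'\le2\lambda\le1/2$. Together with Lemma 3 this yields

$$F^0_\mu(q)-F^0_\mu(q_{\mathbf 1})\ge\frac\kappa{40}\Delta^2-\frac1s-2\lambda\Delta+\lambda'b(1-w).$$

The left side is at most $2/\sqrt r$, by Lemma 2 and $F_\mu(q^*)\le F_\mu(q_{\mathbf 1})\le F^0_\mu(q_{\mathbf 1})$. The assumption on $r$ gives $2/\sqrt r+1/s\le3/\sqrt r\le\lambda^2$. Using $2\lambda\Delta\le\kappa\Delta^2/80+80\lambda^2/\kappa$, we obtain

$$\frac\kappa{80}\Delta^2+\lambda'b(1-w)\le\frac{81\lambda^2}\kappa.$$

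It follows that $\Delta\le81\lambda/\kappa=0.027\,\kappa b$ and $1-w\le1296/3000<1/2$.

Finally, Lemma 2, (7) and (4) give $|D_i(q^*)|\ge\frac{\kappa b}2|\chi_i|-\Delta-2/\sqrt r$. Averaging over $i$ and using $2/\sqrt r\le\lambda$,

$$\frac1K\sum_i|D_i(q^*)|\ge\kappa b\,(0.25-0.027-0.001)\ge\gamma.\qquad\square$$

**Proof of Theorem 2** Let $n_0\le r/5$ be the length of the given code, so that $s\ge2n_0$. Keep exactly $\lceil\beta n_0\rceil$ sets in each family. Concatenate $2\lfloor s/(2n_0)\rfloor$ copies of the code and pad with constant coordinates to length $s$. The new families have a common even cardinality $t\ge\beta s/2$. Hence $b\ge\beta/(4k)$, and Proposition 2 applies if the constant $C$ is large enough. The rest of the proof follows Assouad's method [19].

*The distributions.* Set

$$h=\min\Big\{\frac12,\Big(\frac{\gamma^2K}{S_2l}\Big)^{\frac1{m+2}}\Big\}.$$

Let $\{x_j\}$ be a maximal subset of $M$ with pairwise distances at least $2h$. For the pointwise version, choose it to contain the given point. At each $x$, at most one of the functions $\eta_j(x)=(h-d_M(x,x_j))_+$ is nonzero. For an array of signs $(\sigma_i^j)$, let $X$ be uniform on $M$ and let $Y^0$ have conditional law

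$$\mu_x=\mu+\frac{\lambda'}{2K}\sum_j\eta_j(x)\sum_i\sigma_i^j(\nu_i^+-\nu_i^-).$$

These are probability measures on a fixed finite set, and $\|\mu_x-\mu_{x'}\|_1\le2\lambda'd_M(x,x')\le d_M(x,x')$.

Given $Y^0$, draw $Y$ uniformly from the ball of radius $\varepsilon$ around it in $N$. The law of $(X,Y)$ satisfies (A), and $|R'_\Gamma(x,\cdot)-F_{\mu_x}|\le\varepsilon$.

*The excess risk.* Fix $x$ with $d_M(x,x_j)\le h/2$. Then

$$F_{\mu_x}=F_\mu-\frac{\lambda'\eta_j(x)}K\sum_i\sigma_i^jD_i.$$

By (3), some point $q'$ in the orbit of $q^*$ has $\sigma_i^jD_i(q')=|D_i(q^*)|$ for all $i$. Proposition 2 therefore gives $\min F_{\mu_x}\le\min F_\mu-\lambda'\eta_j(x)\gamma$. Consequently, for every $q\in N$,

$$R'_\Gamma(x,q)-\min R'_\Gamma(x,\cdot)\ge\lambda'\eta_j(x)\Big(\gamma-\frac1K\sum_i\sigma_i^jD_i(q)\Big)-2\varepsilon.\tag{8}$$

*The information in the sample.* Attach to each observation a label recording from which of $\omega,\zeta,\nu_1^\pm,\dots,\nu_K^\pm$ the point $Y^0$ was drawn. Given the label, the law of $Y$ does not depend on the signs. Flipping $\sigma_i^j$ only exchanges the two label probabilities $\frac{\lambda'}{2K}(1\pm\eta_j(X))$. The Kullback–Leibler divergence between the two sample laws is therefore at most

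$$\frac{l\lambda'}K\int_M\eta_j\log\frac{1+\eta_j}{1-\eta_j}\,d\mathrm{vol}\le\frac{3\lambda'S_2lh^{m+2}}K\le\gamma^2.$$

By Pinsker's inequality, their total variation distance is at most $\gamma$.

Now choose the signs independently and uniformly. Since $|D_i|\le1/2$, every estimator satisfies $\mathbb E[\sigma_i^jD_i(\hat\phi(x))]\le\gamma/2$. By (8) and $\eta_j(x)\ge h/2$, its expected excess risk at $x$ is at least $\lambda'\gamma h/4-2\varepsilon$.

*Conclusion.* The balls $B(x_j,2h)$ cover $M$. By (1), the disjoint balls $B(x_j,h/2)$ thus have total volume at least $S_1/(4^mS_2)$. Elsewhere the pointwise excess risk is nonnegative. The supremum over $P$ dominates the average over the signs, and $\varepsilon>0$ is arbitrary. For both the global and the pointwise version we obtain

$$\mathcal E_l(N)\ge c\,\lambda'\gamma h\ge c\,b^2\min\{1,b^2K/l\}^{\frac1{m+2}}\ge c\,b^3\min\{1,K/l\}^{\frac1{m+2}}.$$

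Since $b\ge\beta/(4k)$, the theorem follows. $\square$
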